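# Normal approximation and the bootstrap for finite-state, inhomogeneous Markov fields on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

Let a finite-state random field have a distribution that factorizes over the cliques of a finite graph, and let $S$ be a sum of functions of those cliques. Two independent realizations differ on a set that splits into connected clusters, each of which contributes a definite amount to the difference between the two values of $S$. We prove that $S$ satisfies the Berry–Esseen inequality, with an absolute constant and with these contributions in place of independent summands. No homogeneity, positivity or mixing is assumed, and the graph is arbitrary. Given two independent realizations, the clusters also provide an unbiased variance estimator and a bootstrap that needs no block length. Degenerate cases apart, this bootstrap is consistent if and only if the largest contribution is asymptotically negligible, and $S$ is then asymptotically normal. If the clusters meeting any one cross-section of the graph are negligible, the same condition is necessary for normality. For weighted sums of attractive binary fields, including two-state processes with time-varying jump rates, conservative inference is possible from a single realization.

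*Keywords:* Berry–Esseen inequality; binary time series; bootstrap; disagreement percolation; Lindeberg condition; Markov random field; state probability

## 1. Introduction

Records of the presence or absence of a species, kept over time or across a region, are often modelled by Markov processes or Markov fields. When the mechanism varies in an unknown way, state probabilities are naturally estimated by local weighted averages. Hall and Bura (2004) proved that such estimators are consistent for slowly varying finite-state processes with exponentially decaying dependence. They remarked that, without a structural model, variability is hard to describe theoretically, and they based their confidence bands on a blockwise bootstrap for which they gave no theory.

Two questions arise. When is such an estimator approximately normal? And can its distribution be estimated when nothing is known beyond the Markov property? We shall give answers that make no use of the ordering of time, and so apply to spatial, space–time and network data as well as to chains.

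Take two independent realizations, and split the set on which they differ into connected clusters $A$. If $S$ and $S'$ are the two values of an additive statistic with mean $\mu$ and variance $\sigma^2>0$, then $S-S'$ is a sum of cluster contributions $D_A$. Our main result is that, for every finite-state field that factorizes over the cliques of a finite graph,

$$
\sup_x|P(S\le\mu+\sigma x)-\Phi(x)|\le C\,E\sum_A\min\Big(\frac{D_A^2}{\sigma^2},\frac{|D_A|^3}{\sigma^3}\Big).\tag{1.1}
$$

Here $\Phi$ is the standard normal distribution function. Throughout the paper $C$ denotes an absolute constant, whose value may change from line to line.

It is well known that the two realizations can be exchanged on any cluster without changing their joint law. The $D_A$ therefore have independent random signs, and if they are small then $S-S'$ is close to a scale mixture of normal laws. This does not show that the random scale is nearly constant, and it gives no direct information about the skewness of $S$. Our main step is to prove that small contributions force $S+S'$ and $S-S'$ to be nearly independent, a property that characterizes the normal law.

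Section 2 describes the methods, and Section 3 applies one of them to a fossil record. Section 4 states (1.1), error bounds for the bootstrap, and necessary and sufficient conditions. Proofs are in Section 5 and the Appendix.

Limit theory for inhomogeneous chains, under contraction, correlation, ellipticity or mixing conditions, includes work of Dobrushin (1956), Peligrad (2012), Dolgopyat and Hafouta (2023) and Hafouta and Williams (2025). For fields, normality has been derived from mixing (Bolthausen 1982), association (Newman 1980; Goldstein and Wiroonsri 2018), zero-free generating functions (Michelen and Sahasrabudhe 2019), and disagreement couplings dominated by subcritical percolation (Hirsch *et al.* 2023). Garoni and Perez (2026) and Liu *et al.* (2026) give Berry–Esseen bounds for high-temperature Ising models. Universal bounds are known for dependency graphs (Chen and Shao 2004; Janisch 2026), but there non-adjacent sets of variables must be independent, and not just conditionally so.

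The exchange of clusters, and their sequential exploration, come from van den Berg (1993), van den Berg and Steif (1994) and van den Berg and Maes (1994); see also Sheffield (2005). Related resampling methods for dependent data are those of Künsch (1989), Carlstein *et al.* (1998) and Bertail and Clémençon (2006). For independent data, the link between bootstrap consistency and normality is due to Giné and Zinn (1989), Hall (1990) and Mammen (1992).

## 2. Model and methods for inference

### 2.1. Model, and clusters of disagreement

Let $G$ be a graph with vertices $1,\dots,n$. A *clique* is a non-empty set of pairwise adjacent vertices. We call $X=(X_1,\dots,X_n)$ a *Markov field* on $G$ if each $X_v$ takes finitely many values and

$$
P(X=x)=\prod_K\psi_K(x_K),\tag{2.1}
$$

where $K$ ranges over cliques and the functions $\psi_K$ are non-negative. Every finite-state Markov chain has this form, with $G$ a path. So does every strictly positive finite-state distribution with the local Markov property on $G$ (Besag 1974). Zeros are allowed in (2.1), so hard constraints are included.

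We consider *additive statistics*

$$
S=S(X)=\sum_Kf_K(X_K),\tag{2.2}
$$

where the $f_K$ are real-valued. We put $\mu=E(S)$ and assume that $\sigma^2=\operatorname{var}(S)>0$. Given the observation times, an untruncated local linear estimator of a state probability has the form (2.2). In that case $\mu$ is the smoothed state probability; we do not treat smoothing bias.

Let $X'$ be an independent copy of $X$, and put $S'=S(X')$. The *clusters* are the connected components of $\{v:X_v\ne X'_v\}$. The contribution of a cluster $A$ is

$$
D_A=\sum_{K:\,K\cap A\neq\emptyset}\{f_K(X_K)-f_K(X'_K)\}.
$$

A clique meets at most one cluster, so $S-S'=\sum_AD_A$.

Suppose $X$ and $X'$ are exchanged on one cluster $A$. Each pair $(X_K,X'_K)$ is then either unchanged or transposed. The exchange therefore preserves the probability of the outcome, the clusters and $S+S'$. It reverses the sign of $D_A$ and leaves the other contributions alone. Consequently

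$$
Q=\sum_AD_A^2\qquad\text{satisfies}\qquad E(Q)=E(S-S')^2=2\sigma^2.\tag{2.3}
$$

### 2.2. Assessing variability from two realizations

Suppose $X$ and $X'$ are both observed, and estimate $\mu$ by $\bar S=(S+S')/2$. By (2.3), $Q/4$ is an unbiased estimator of $\operatorname{var}(\bar S)$. Computing it requires the graph, but not the factors $\psi_K$.

To resample, keep the values on which $X$ and $X'$ agree. On each cluster, copy either $X$ or $X'$ according to the toss of a fair coin. The resulting field $X^*$ satisfies $S(X^*)-\bar S=\frac12\sum_A\epsilon_AD_A$, where the $\epsilon_A$ are independent symmetric signs. We estimate the distribution function of $\bar S-\mu$ by

$$
F^*(x)=P\{S(X^*)-\bar S\le x\mid X,X'\},
$$

and call this the *crossover bootstrap*. When $G$ has no edges it is the wild bootstrap for paired differences.

### 2.3. Assessing variability from one binary realization

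Suppose $X_v\in\{0,1\}$ and $S=\sum_vw_vX_v$. A *patch* is a maximal connected set on which $X$ is constant. For a time series, the patches are the runs. Put

$$
R^2=\sum_{\text{patches }B}\Big(\sum_{v\in B}|w_v|\Big)^2.\tag{2.4}
$$

For the attractive fields defined in Section 4.1, $2^{-1/2}R$ serves as a conservative standard error; see Corollary 4.6.

## 3. Numerical example

The record of *Metrarabdotos lacrymosum* in Table 1 of Hall and Bura (2004) has 83 observations, of which 42 are presences. It contains 19 runs of length 1, ten of length 2, five of length 3, and one each of lengths 4, 12 and 13. The squared lengths sum to 433.

For the overall proportion, $S=0.506$, this gives $2^{-1/2}R=0.177$. The binomial standard error is $0.055$. The two longest runs account for 72% of $R^2$, because with unrestricted jump rates each of them could reflect a single random event. The record is thus too short for precise conclusions from this method unless more is assumed about the rates.

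## 4. Theoretical properties

### 4.1. Two archetypal fields

Our theorems apply to all fields (2.1). The following two classes will show how the bounds can be evaluated.

A field is *pairwise* if (2.1) involves only vertices and edges. The interactions may be of any sign and strength. With such a field we associate the bond percolation process that retains each edge $e$, independently, with probability

$$
1-(\min\psi_e/\max\psi_e)^2.\tag{4.1}
$$

A pairwise field with states 0 and 1 is *attractive* if $\psi_e(0,0)\psi_e(1,1)\ge\psi_e(0,1)\psi_e(1,0)$ for every edge. Autologistic, or Ising, models with non-negative interactions and arbitrary site effects are attractive. So is a two-state Markov process with locally integrable jump rates $\alpha(t)$ and $\beta(t)$, observed at any fixed times, since its transition matrices have determinant $\exp\{-\int(\alpha+\beta)\}>0$.

### 4.2. Main results

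Put $\Psi(x)=\min(x^2,|x|^3)$ and

$$
L=E\sum_A\Psi(D_A/\sigma),\qquad L_4=E\sum_A(D_A/\sigma)^4,\qquad \Delta=\sup_x|P(S\le\mu+\sigma x)-\Phi(x)|.
$$

By (2.3), $L\le2$.

**Theorem 4.1.** *For every Markov field* (2.1) *and every additive statistic* (2.2) *with $\sigma>0$, we have $\Delta\le CL$.*

The constant does not depend on the graph, the number of states or the factors. When $G$ has no edges we recover, for finitely valued summands, the truncated-moment inequality of Osipov (1966). The binomial distribution shows that the order of the bound cannot be improved. Along a sequence of fields, $L\to0$ is equivalent to Lindeberg's condition for the contributions $D_A$.

**Theorem 4.2.** *Under the same assumptions, $\operatorname{var}(Q)\le C\sigma^4L_4$ and*

$$
E\sup_x|F^*(x)-P(\bar S-\mu\le x)|\le C\min(L,L_4)^{1/2},\tag{4.2}
$$

$$
\sup_x|P\{2(\bar S-\mu)\le xQ^{1/2}\}-\Phi(x)|\le CL^{1/3}.\tag{4.3}
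$$

*The bound* (4.3) *also holds with $2^{1/2}(S-\mu)$ in place of $2(\bar S-\mu)$.*

If $\sigma^2$ and $E\sum D_A^4$ are both of order $n$, then (4.2) gives the rate $n^{-1/2}$ familiar from independent data. We do not claim that the exponent in (4.3) is best possible.

In the next two theorems we take limits along an arbitrary sequence of graphs, fields and statistics, and suppress its index. Define $\lambda=Q^{-1/2}\max_A|D_A|$, with $\lambda=1$ if $Q=0$.

**Theorem 4.3.** *Assume* (2.1) *and* (2.2)*, and that $P(Q>0)\to1$. Let $a$ be a median of $S$. The following are equivalent:*

*(i) $\lambda\to0$ in probability;*

*(ii) $\sup_x|F^*(x)-P(\bar S-a\le x)|\to0$ in probability;*

*(iii) $\sup_x|F^*(x)-F(x)|\to0$ in probability, for some sequence of non-random distribution functions $F$.*

*When they hold, there are constants $b>0$ such that $Q/(2b^2)\to1$ in probability, and both $(S-a)/b$ and $2(\bar S-a)/Q^{1/2}$ converge in distribution to $N(0,1)$.*

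Normality alone cannot imply (i). Independent variables form a Markov field on the complete graph, and on that graph $\lambda=1$. As in Feller's converse to Lindeberg's theorem, a negligibility condition is needed.

For any chosen numbering of the vertices, let the *cross-section* $B_k$ consist of $k$ and those $j<k$ that have a neighbour exceeding $k$. For a chain, $B_k=\{k\}$. For a lattice box numbered lexicographically, $B_k$ lies within two adjacent layers. Put $\Gamma_k=\sum_{A:\,A\cap B_k\ne\emptyset}D_A$.

**Theorem 4.4.** *Assume* (2.1) *and* (2.2)*, and let $b>0$ be constants such that*

$$
\max_kP(|\Gamma_k|>\kappa b)\to0\qquad\text{for every }\kappa>0.\tag{4.4}
$$

*If $(S-a)/b$ converges in distribution to $N(0,1)$ for some constants $a$, then $\lambda\to0$ in probability. If also $b=\sigma$, then $L\to0$.*

Thus, under (4.4) with $b=\sigma$, we have $\Delta\to0$ if and only if $L\to0$.

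Since $\Delta$ depends only on the law of $S$, unobserved variables may be added to the field to make its clusters smaller. This gives explicit bounds for the fields of Section 4.1.

**Corollary 4.5.** *Let the field be pairwise, let $S=\sum_vf_v(X_v)$, and put $r_v=\max f_v-\min f_v$. Then*

$$
\Delta\le C\,E\sum_B\Psi\Big(\sigma^{-1}\sum_{v\in B}r_v\Big),
$$

*where $B$ ranges over the components of the percolation process* (4.1).

In particular, suppose that the $r_v$ are bounded, that $\sigma^2$ is of order $n$, and that the size of the component of a uniformly chosen vertex has bounded second moment. Then $\Delta=O(n^{-1/2})$, even if degrees and interaction strengths are unbounded.

**Corollary 4.6.** *Let the field be binary and attractive, and let $S=\sum_vw_vX_v$. Put $c_{ij}=\operatorname{cov}(X_i,X_j)$ and*

$$
\ell=\sigma^{-3}\sum_{i,j,k}|w_iw_jw_k|\min(c_{ij},c_{jk},c_{ki}).
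$$

*Then $\Delta\le C\ell$. Moreover, with $R$ as at* (2.4)*, for all $z>0$ and real $\theta$,*

$$
P(|S-\mu|>2^{-1/2}zR)\le2\{1-\Phi(z)\}+C\ell^{1/3},\qquad E\exp\{\theta(S-\mu)-\tfrac12\theta^2R^2\}\le1.
$$

The quantity $\ell$ involves only state and dual-state probabilities. Suppose, for example, that the vertices are points of $\mathbb Z^d$, the weights are bounded and $\sigma^2$ is of order $n$. Bounding the minimum by the covariance of the most distant pair, we obtain $\Delta=O(n^{-1/2})$ whenever $c_{ij}=O(|i-j|^{-2d-\kappa})$ uniformly, for some $\kappa>0$. Association with power-law decay does not by itself give this rate (Birkel 1988).

For a second example, let a two-state process have jump rates between positive constant multiples of $1/\delta$, and state probabilities bounded away from zero. Observe it at times $k/n$, and average over a window of width $h$, where $1/n\le\delta\le h$. Then $\sigma^2$ is of order $\delta/h$ and the triple sum is $O\{(\delta/h)^2\}$, so that $\ell=O\{(\delta/h)^{1/2}\}$. The rates need not be smooth, or even continuous.

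## 5. Technical arguments

We use the following classical results. For (A)–(C), see Feller (1971, Sections XV.8, XVI.3 and XVI.5). *Distance* means the supremum distance between distribution functions.

(A) If $q=\sum d_k^2>0$, the distance between $\sum\epsilon_kd_k$ and $N(0,q)$ is at most $Cq^{-3/2}\sum|d_k|^3$.

(B) The distance between $N(0,1)$ and a law with characteristic function $g$ is at most $\pi^{-1}\int|g(t)-e^{-t^2/2}|\,|t|^{-1}dt$.

(C) Two independent variables are normal, possibly degenerate, if their sum and difference are independent (Kac–Bernstein), or if their sum is normal (Cramér).

(D) If $1<r<\infty$, the $d_j$ are martingale differences and the signs are non-random, then $E|\sum\pm d_j|^r\le c_rE|\sum d_j|^r$, where $c_r$ depends only on $r$ (Burkholder 1966). The complex case follows by taking real and imaginary parts.

### 5.1. Exploring the clusters

To *inspect* a vertex $v$ is to read first $X_v$ and then $X'_v$. We inspect the vertices in stages $k=1,\dots,n$. Stage $k$ begins by inspecting $k$, unless this has already been done. Then, as long as some uninspected vertex is adjacent to an inspected vertex of disagreement, we inspect the least such vertex.

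The set $I_k$ inspected by the end of stage $k$ consists of $\{1,\dots,k\}$, the clusters meeting that set, and their neighbours. Let $\mathcal G_k$ be generated by the readings made up to then, with $\mathcal G_0$ trivial, and write $E_k=E(\cdot\mid\mathcal G_k)$.

Put $D_k=D_A$ if $k$ is the least vertex of a cluster $A$, and $D_k=0$ otherwise. Then $D_k$ is $\mathcal G_k$-measurable. Define

$$
T=S+S',\qquad W_k=\sum_{j\le k}D_j,\qquad V_k=\sum_{j>k}D_j=S-S'-W_k.
$$

**Lemma 5.1.** *(a) Given $\mathcal G_k$, the variables $S$ and $S'+W_k$ are independent and identically distributed.*

*(b) Given $\mathcal G_k$, the law of $(T,D_{k+1},\dots,D_n)$ is invariant under changes of sign of the $D_j$.*

*(c) Let $g$ and $g'$ be complex functions, which may depend on the atom of $\mathcal G_{k-1}$. Put $U=(E_k-E_{k-1})g(X)$ and $U'=(E_k-E_{k-1})g'(X')$. Then, for $r\in\{\frac32,2,3,4\}$,*

$$
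E(|U|^r+|U'|^r)\le C\,E|U-U'|^r.
$$

*Proof.* The next variable to be read is always determined by earlier readings. Hence the event that the readings so far have given specified results has the form $\{X_I=x_I\}\cap\{X'_{I'}=x'_{I'}\}$ for fixed sets $I$ and $I'$. (This is the rectangle property familiar from communication complexity.) It follows that $X$ and $X'$ remain conditionally independent throughout, and that a reading of one does not alter the conditional law of the other.

(a) A clique not contained in $I_k$ contains no inspected vertex of disagreement. For such cliques, $\psi_K$ and $f_K$ are the same functions of the unread values in both copies. The remaining cliques contribute $W_k$ to $S-S'$.

(b) Fix $j>k$. Exchange the copies on the cluster with least vertex $j$, if there is one. This map is a probability-preserving involution. It alters no value on $I_k$, and so preserves each atom of $\mathcal G_k$. It reverses $D_j$, and fixes $T$ and the other contributions.

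(c) Condition on an atom of $\mathcal G_{k-1}$. Let $M_j$ and $M'_j$ be the conditional expectations of $g(X)$ and $g'(X')$ after $j$ readings in stage $k$, held constant once the stage ends. The martingale $M$ moves only at odd $j$, and $M'$ only at even $j$. Thus $M+M'$ is obtained from $M-M'$ by reversing the even-numbered increments. By (D), $E|U+U'|^r\le C\,E|U-U'|^r$, which implies the result. □

### 5.2. Approximate independence of the sum and the difference

Define

$$
\phi(u)=E(e^{iuS}),\qquad\Pi(u)=\prod_k\cos(uD_k),\qquad\gamma(u)=E\min\Big(1,\sum_k|uD_k|^3\Big).
$$

By Lemma 5.1(b),

$$
E\{e^{iuT}\Pi(v)\}=\phi(u+v)\phi(u-v),\qquad E\,\Pi(v)=|\phi(v)|^2.\tag{5.1}
$$

Comparing products factor by factor, we also have

$$
|\Pi(u)-e^{-u^2Q/2}|\le C\min\Big(1,\sum_k|uD_k|^3\Big).\tag{5.2}
$$

**Proposition 5.2.** *For all real $u$ and $v$,*

$$
\big|\phi(u+v)\phi(u-v)-\phi(u)^2|\phi(v)|^2\big|\le C\gamma(u)^{1/3}\gamma(v)^{2/3},\tag{5.3}
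$$

$$
\operatorname{var}\Pi(u)\le C\min\Big\{\gamma(u),\;u^4E\sum_kD_k^4\Big\}.\tag{5.4}
$$

*Proof.* Fix $u$, and put

$$
\phi_k=E_ke^{iuS},\qquad\phi'_k=E_ke^{iuS'},\qquad m_k=|\phi_k|^2,\qquad\eta_k=|\phi_k|\,|1-e^{-iuD_k}|.
$$

Parts (a) and (b) of Lemma 5.1 give $\phi'_k=e^{-iuW_k}\phi_k$ and

$$
m_k=E_ke^{iuV_k}=E_k\prod_{j>k}\cos(uD_j),\qquad H_k\equiv E_k\Pi(u)=m_k\prod_{j\le k}\cos(uD_j).\tag{5.5}
$$

First we bound the increments of $\phi_k$ and $\phi'_k$. Put

$$
U_k=\phi_k-\phi_{k-1},\qquad U'_k=e^{iuW_{k-1}}(\phi'_k-\phi'_{k-1})=e^{-iuD_k}\phi_k-\phi_{k-1}.
$$

Since $|U_k-U'_k|=\eta_k$, Lemma 5.1(c) gives

$$
E(|U_k|^r+|U'_k|^r)\le C\,E\eta_k^r,\qquad r=3,4.\tag{5.6}
$$

Next we show that the increments of $m_k$ are of second order. Both $\phi_{k-1}+U_k$ and $\phi_{k-1}+U'_k$ have squared modulus $m_k$. Therefore

$$
m_k-m_{k-1}=J_k+|U_k|^2=J'_k+|U'_k|^2,
$$

where $J_k=2\operatorname{Re}(\bar\phi_{k-1}U_k)$ and $J'_k=2\operatorname{Re}(\bar\phi_{k-1}U'_k)$. The pair $(J_k,J'_k)$ is again of the form treated in Lemma 5.1(c), and $J_k-J'_k=|U'_k|^2-|U_k|^2$. Applying the lemma with exponent $r/2$, and then (5.6), we obtain $E|m_k-m_{k-1}|^{r/2}\le C\,E\eta_k^r$.

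Now $\eta_k^2=2m_k\{1-\cos(uD_k)\}$. Hence, by (5.5),

$$
|H_k-H_{k-1}|\le|m_k\cos(uD_k)-m_{k-1}|\le|m_k-m_{k-1}|+\tfrac12\eta_k^2,
$$

and so

$$
E|H_k-H_{k-1}|^{r/2}\le C\,E\eta_k^r,\qquad r=3,4.\tag{5.7}
$$

To sum these bounds, note that $\eta_k\le\min(2,|uD_k|)$. By (5.5), $m_{k-1}=E_{k-1}\{m_k\cos(uD_k)\}$, so that $E_{k-1}\eta_k^2=2E_{k-1}(m_k-m_{k-1})$. Consequently $E_k\sum_{j>k}\eta_j^3\le4$.

Let $\tau$ be the first $k$ for which $\sum_{j\le k}\eta_j^3>1$, with $\tau=\infty$ if there is none. When $\tau$ is finite, the sum up to $\tau$ is at most 9. Thus

$$
E\sum_k\eta_k^3\le E\Big\{I(\tau=\infty)\sum_k\eta_k^3\Big\}+13\,P(\tau<\infty)\le13\,\gamma(u).\tag{5.8}
$$

We have $\operatorname{var}\Pi(u)=\sum E(H_k-H_{k-1})^2$ and $|H_k-H_{k-1}|\le2$. The first bound in (5.4) therefore follows from (5.7), with $r=3$, and (5.8). The second follows from (5.7) with $r=4$.

Finally, the martingale $N_k=E_ke^{iuT}=\phi_k\phi'_k$ satisfies $|N_k-N_{k-1}|\le|U_k|+|U'_k|$. By (5.1) and orthogonality of martingale increments, the left-hand side of (5.3) equals

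$$
\Big|\sum_kE\big[\{N_k(u)-N_{k-1}(u)\}\{H_k(v)-H_{k-1}(v)\}\big]\Big|.
$$

Apply Hölder's inequality with exponents 3 and $3/2$, followed by (5.6)–(5.8). □

### 5.3. Proofs of the theorems

Let $\mathcal H$ be generated by $T,|D_1|,\dots,|D_n|$. By Lemma 5.1(b), the conditional law of $S-S'$ given $\mathcal H$ is that of $\sum\epsilon_k|D_k|$.

***Proof of Theorem 4.1.*** Take $\mu=0$ and $\sigma=1$. Since $\min(1,|x|^3)\le\Psi(x)$ and $\Psi(ux)\le(u^2+|u|^3)\Psi(x)$,

$$
\gamma(u)\le E\sum_k\min(1,|uD_k|^3)\le(u^2+|u|^3)L.\tag{5.9}
$$

*Step 1: the characteristic function.* We use the doubling argument familiar from Pólya's characterization of the normal law. Put $\omega(u)=|\phi(u)-e^{-u^2/2}|$. Taking both arguments in (5.3) equal to $u/2$ gives

$$
\omega(u)\le4\omega(u/2)+C\gamma(u/2).
$$

Iterate this, noting that $\omega(u)=o(u^2)$ as $u\to0$. The result is $\omega(u)\le C\sum_{j\ge1}4^j\gamma(2^{-j}u)$. By splitting the series where $2^j$ passes $|x|$, we see that $\sum_{j\ge1}4^j\min(1,8^{-j}|x|^3)\le4\Psi(x)$. Hence, by the first inequality in (5.9),

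$$
\omega(u)\le C(u^2+|u|^3)L.\tag{5.10}
$$

*Step 2: the random scale.* By (5.1) and (5.10), $|E\Pi(1)-e^{-1}|\le CL$. Together with (5.2), (5.4) and $L\le2$, this gives $E(e^{-Q/2}-e^{-1})^2\le CL$. Therefore

$$
E\min\{1,(Q-2)^2\}\le CL.\tag{5.11}
$$

Let $\tilde Q=Q$ if $|Q-2|\le1$, and $\tilde Q=2$ otherwise. Put $Y=e^{-\tilde Q/2}$. Then $P(\tilde Q\ne Q)\le CL$, and so $E|Y-\Pi(1)|\le CL$ by (5.2). Using (5.1), (5.3) with $v=1$, and (5.9), we obtain

$$
E(Y-e^{-1})^2\le CL,\qquad|E\{e^{iuT}(Y-e^{-1})\}|\le C(1+|u|)L.\tag{5.12}
$$

*Step 3: smoothing.* Let $Z$ be standard normal and independent of $(X,X')$, and put $\tilde S=(T+\tilde Q^{1/2}Z)/2$. Recall that $S=\{T+(S-S')\}/2$. On the event $\tilde Q=Q$, result (A) bounds the distance between the conditional laws of $S$ and $\tilde S$, given $\mathcal H$, by $C\min(1,\sum|D_k|^3)$. The distance between their unconditional laws is therefore at most $C\gamma(1)+P(\tilde Q\neq Q)\le CL$.

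*Step 4: inversion.* We have $E(e^{2iu\tilde S})=E(e^{iuT}Y^{u^2})$. For $t\ge0$ and $e^{-3/2}\le y\le e^{-1/2}$, Taylor's formula gives

$$
|y^t-e^{-t}-te^{1-t}(y-e^{-1})|\le Ct(1+t)e^{-t/2}(y-e^{-1})^2.
$$

Take $y=Y$ and $t=u^2$. By (5.12),

$$
|E(e^{2iu\tilde S})-e^{-u^2}\phi(u)^2|\le CLu^2(1+u^2)e^{-u^2/2}.
$$

By (5.10), the same bound holds with $e^{-2u^2}$ in place of $e^{-u^2}\phi(u)^2$. Result (B) now shows that $\tilde S$ is within distance $CL$ of $N(0,1)$. With Step 3, this proves the theorem. □

***Proof of Theorem 4.2.*** Again take $\mu=0$ and $\sigma=1$. As $u\to0$, $\{1-\Pi(u)\}/u^2\to Q/2$. The sample space is finite, so (5.4) gives $\operatorname{var}(Q)\le CL_4$. Combining this with (5.11), we have $E\min(1,|Q-2|)\le C\min(L,L_4)^{1/2}$.

By (A), the distance between $F^*$ and $N(0,\frac12)$ is at most

$$
C\min(1,|Q-2|)+C\min\Big(1,\sum|D_k|^3\Big).
$$

The second term has mean at most $CL$. By Theorem 4.1 and independence, the law of $\bar S$ is within $CL$ of $N(0,\frac12)$. Also $L\le(2L)^{1/2}$, and $L\le E\sum|D_k|^3\le(2L_4)^{1/2}$. This proves (4.2).

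For (4.3) we may assume that $\kappa=L^{1/3}\le1$. By (5.11), $P(|Q-2|>\kappa)\le C\kappa$. Off this event, $xQ^{1/2}$ lies between the two numbers $x(2\pm\kappa)^{1/2}$. Each of $2\bar S$ and $2^{1/2}S$ is within $CL$ of $N(0,2)$, and $|\Phi\{x(1\pm\kappa/2)^{1/2}\}-\Phi(x)|\le C\kappa$. Both versions of (4.3) follow. □

***Proof of Theorem 4.3.*** Assume (i), so that $E\lambda\to0$. By (A), if $Q>0$ and $\mathcal I$ is an $\mathcal H$-measurable interval of length $l$, then

$$
P(S-S'\in\mathcal I\mid\mathcal H)\le C(\lambda+lQ^{-1/2}).\tag{5.13}
$$

In particular $P(S=S')\to0$, so the lower and upper quartiles of $S$ are eventually distinct. After an affine change we may take them to be 0 and 1.

The event $0\le S'\le1$ has probability at least $\frac12$, and it confines $S-S'$ to $[T-2,T]$. By independence, (5.13) and the conditional Chebyshev inequality,

$$
\begin{aligned}
\tfrac12P(|S|>y+1)&\le P(Q>y,\ 0\le S'\le1)+P(Q\le y,\ |S-S'|>y)\\
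&\le C(E\lambda+y^{-1/2})+y^{-1}.
\end{aligned}
$$

Hence $S$ is tight. So is $Q$, since (5.13) gives $P(Q>y^4)\le P(|S-S'|>y)+C(E\lambda+y^{-1})$. Therefore $\sum|D_k|^3\le\lambda Q^{3/2}\to0$ in probability, and $\gamma(u)\to0$ for each $u$.

By (5.3), two independent copies of any subsequential limit of $S$ have independent sum and difference. The limit is normal, by (C). It gives mass at least $\frac14$ to each of $(-\infty,0]$ and $[1,\infty)$, and at least $\frac12$ to $[0,1]$. It must therefore be the unique normal law, $N(\frac12,b^2)$, with quartiles 0 and 1.

Thus $S$ converges to this law, and $a\to\frac12$. By (5.1) and (5.4), $\Pi(1)\to e^{-b^2}$ in probability, and then $Q\to2b^2$ by (5.2). This proves the final assertions of the theorem. Since $F^*$ is within $C\lambda$ of $N(0,Q/4)$, it also proves (ii). Clearly (ii) implies (iii).

Now assume (iii). Because $P(Q>0)\to1$, we can select outcomes with $Q>0$ whose bootstrap distributions are within $o(1)$ of $F$. Let $d_k$ be the contributions at the selected outcome, and rescale $S$ so that $\sum d_k^2=1$.

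We have $E\exp(\theta\sum\epsilon_kd_k)\le e^{\theta^2/2}$. So every subsequence has a further subsequence along which $\sum\epsilon_kd_k$ converges to a law with unit variance and an entire characteristic function, $g$ say. It suffices to prove (i) along this further subsequence.

By (iii), $\Pi(u)\to g(u)$ in probability, and hence in mean. By (5.1), $g\ge0$ on the real line, so $g(u)>0$ for all but countably many real $u$. For such $u$, Doob's inequality gives

$$
P\{\min_kH_k(u)\le0\}\le E|\Pi(u)-g(u)|/g(u)\to0.
$$

If every $H_k(u)$ is positive then, by (5.5) and the fact that $m_k\ge0$, every $\cos(uD_k)$ is positive. Writing $M=\max|D_k|$, we deduce that $P\{\cos(uM)\le0\}\to0$ for almost all $u$.

When $M\ge\kappa$, the inequality $\cos(uM)\le0$ holds on at least a quarter of the interval $0\le u\le2\pi/\kappa$. Integrating over that interval shows that $P(M\ge\kappa)\to0$ for each $\kappa>0$.

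Finally, $u^2Q/2\ge1-\Pi(u)$, and $g(u)<1$ for some $u$. So $Q$ is bounded away from zero in probability, and (i) follows. □

***Proof of Theorem 4.4.*** Take $a=0$ and $b=1$. We first prove that, for each fixed $u$,

$$
\max_k\operatorname{var}\{m_k(u)\}\to0.\tag{5.14}
$$

Fix $k\ge1$, and let $\mathcal Z$ be generated by the values of both copies on $B_k$. Call $\{1,\dots,k\}$ the left side and $B_k\cup\{k+1,\dots,n\}$ the right side. By (2.1), the pairs of configurations on the two sides are independent given $\mathcal Z$.

Let $S_+$, $S'_+$ and $\Gamma_+$ be the parts of $S$, $S'$ and $\Gamma_k$ that come from cliques containing a vertex greater than $k$. These cliques lie in the right side. A path of disagreement from a vertex to $B_k$, stopped on arrival, stays on that vertex's side. Hence $\Gamma_+$ is determined by the right side and $\Gamma_k-\Gamma_+$ by the left. It follows that

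$$
|E(e^{iu\Gamma_+}\mid\mathcal Z)|\ge|E(e^{iu\Gamma_k}\mid\mathcal Z)|.
$$

By (4.4), there is therefore a $\mathcal Z$-measurable $\zeta$, with $|\zeta|=1$, such that $e^{iu\Gamma_+}=\zeta+o(1)$. In this part of the proof, $o(1)$ denotes a bounded variable that tends to zero in mean, uniformly in $k$.

We have $S_+-S'_+=\Gamma_++V_k$. So, by Lemma 5.1(a), $S_+$ and $S'_++\Gamma_+$ are independent and identically distributed given $\mathcal G_k$. Put

$$
\chi=E_ke^{iuS_+},\qquad\xi=E(e^{iuS_+}\mid\mathcal Z),\qquad\xi'=E(e^{iuS'_+}\mid\mathcal Z).
$$

Then $|\chi|^2=m_k$ and $\xi=E(\chi\mid\mathcal Z)$. Moreover,

$$
\xi'=E(e^{-iu\Gamma_+}\chi\mid\mathcal Z)=\bar\zeta\xi+o(1),\qquad
\xi\overline{\xi'}=E(e^{iu\Gamma_+}|\chi|^2\mid\mathcal Z)=\zeta E(|\chi|^2\mid\mathcal Z)+o(1).
$$

Together these give $|\xi|^2=E(|\chi|^2\mid\mathcal Z)+o(1)$, so that $E|\chi-\xi|^2\to0$. The first also gives $|\xi|-|\xi'|=o(1)$. But $\xi$ and $\xi'$ are the same function of $X_{B_k}$ and $X'_{B_k}$ respectively, and so are independent and identically distributed. Hence $\operatorname{var}|\xi|\to0$, and (5.14) follows.

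Next put $\rho_k=E\cos V_k$. Then $\rho_0\to e^{-1}$ and $\rho_n=1$. Exchanging the cluster with least vertex $k$ shows that $\Gamma_k$ and $\Gamma_k-2D_k$ have the same law. Thus $P(|D_k|>\kappa)\le2P(|\Gamma_k|>\kappa)$, and so $\max_k|\rho_k-\rho_{k-1}|\to0$. Given a positive integer $p$, we may therefore choose $0=k_0\le\dots\le k_p=n$ such that $\rho_{k_j}\to e^{j/p-1}$ for each $j$.

By sign symmetry, $P(|V_k|>y)\le2P(|V_0|>y)$. So we may pass to a subsequence along which the $V_{k_j}$ converge jointly. The block sum $Z_j=V_{k_{j-1}}-V_{k_j}$ is $\mathcal G_{k_j}$-measurable. By (5.5) and (5.14), it is independent of $V_{k_j}$ in the limit.

Since $V_0$ converges to $N(0,2)$, repeated use of Cramér's theorem shows that the limits of all the $Z_j$ and $V_{k_j}$ are normal. They are centred, by symmetry. The choice of $k_j$ makes the limiting variance of $V_{k_j}$ equal to $2(1-j/p)$, so each $Z_j$ converges to $N(0,2/p)$.

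If some $|D_k|$ in the $j$th block exceeds $\kappa$, then $P(|Z_j|>\kappa\mid\mathcal H)\ge\frac12$. Therefore

$$
\limsup P(\max_k|D_k|>\kappa)\le4p\,[1-\Phi\{\kappa(p/2)^{1/2}\}],
$$

and the right-hand side tends to zero as $p\to\infty$. Also $P(Q\le y^4)\le P(|S-S'|\le y)+y^2$, so $Q$ is bounded away from zero in probability. Hence $\lambda\to0$.

Finally, suppose $\sigma=b=1$. Theorem 4.3 and convergence of types give $Q\to2$ in probability. Since $Q\ge0$ and $E(Q)=2$, the convergence holds in mean. Thus $L\le E\{Q\min(1,\max|D_k|)\}\to0$. □

## Appendix: Bounds for the fields in Section 4.1

Suppose an edge factor can be written as $\psi_e(x,y)=\sum_z\alpha(x,z)\beta(z,y)$, with $\alpha,\beta\ge0$. We may then insert a new vertex, with state $z$, in the middle of $e$. The result is a pairwise Markov field in which the original variables have their original law. Both proofs apply our theorems to a field subdivided in this way.

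***Proof of Corollary 4.5.*** We use bond variables of the kind introduced by Edwards and Sokal (1988). Put $q_e=\min\psi_e$, and write

$$
\psi_e(x,y)=q_e+\sum_{(s,t)}I(x=s)\{\psi_e(s,t)-q_e\}I(y=t).
$$

Give the new vertex a blank state for the first term, and the states $(s,t)$ for the others. Call $e$ *closed* if its new vertex is blank in both copies, and *open* otherwise.

Given the original variables, edges are closed independently, each with probability at least $(q_e/\max\psi_e)^2$. The open edges can therefore be coupled so as to form a subset of those retained in (4.1). No cluster crosses a closed edge, so the original vertices of any cluster $A$ lie in one percolation component. Moreover $|D_A|\le\sum r_v$, the sum being over those vertices.

Since $\Psi$ is increasing and superadditive on $[0,\infty)$, the result follows from Theorem 4.1. □

***Proof of Corollary 4.6.*** Mid-edge variables were used to separate disagreements of opposite sign by Aizenman *et al.* (2020), following Sheffield (2005). We use a binary version of that device. If an edge matrix has both off-diagonal entries positive, attractiveness gives the non-negative factorization

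$$
\begin{pmatrix}a&b\\c&d\end{pmatrix}=\begin{pmatrix}1&0\\c/a&1\end{pmatrix}\begin{pmatrix}a&b\\0&d-bc/a\end{pmatrix}.
$$

After subdividing all such edges, every edge satisfies $\psi_e(0,1)\psi_e(1,0)=0$. Adjacent vertices then cannot carry disagreements of opposite sign, so $X$ is almost surely constant on each cluster.

Let $i$ and $j$ be original vertices. The product $(X_i-X'_i)(X_j-X'_j)$ equals 1 if they lie in the same cluster. If they lie in different clusters, its sign is reversed by exchanging the cluster of $i$. Hence

$$
2c_{ij}=P(i\text{ and }j\text{ lie in one cluster}),
$$

an identity of the type found by van den Berg and Steif (1994). It follows that

$$
L\le\sigma^{-3}\sum_{i,j,k}|w_iw_jw_k|\,P(i,j,k\text{ lie in one cluster})\le2\ell,
$$

and Theorem 4.1 gives $\Delta\le C\ell$.

The original vertices of a cluster lie in a single patch of $X$, so $Q\le R^2$. The bound on $P(|S-\mu|>2^{-1/2}zR)$ now follows from the last assertion of Theorem 4.2. Finally,

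$$
E\exp\{\theta(S-S')-\tfrac12\theta^2R^2\}\le E\Big\{e^{-\theta^2Q/2}\prod_A\cosh(\theta D_A)\Big\}\le1.
$$

Since $R$ depends only on $X$, Jensen's inequality, applied conditionally on $X$, allows $S'$ to be replaced by $\mu$. □
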